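# The Critical SINR of Hierarchical Over-the-Air Federated Learning on Polyak–Łojasiewicz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence guarantee of the hierarchical over-the-air method MultiAirFed requires $L\mu\tau\le1$, where $L$ is the smoothness constant, $\mu$ is the learning rate, and $\tau$ is the number of intra-cluster iterations per backhaul round. We determine how far this condition can be relaxed. We consider a common Polyak–Łojasiewicz loss with condition number $\kappa$, exact local gradients, a fixed rate $\mu\le1/L$, and errors only on the intra-cluster uplink. For two or more clusters, we construct a high-dimensional loss on which weak, isotropic, gradient-proportional Gaussian interference makes the expected optimality gap grow exponentially, although each cluster would converge alone. In the worst case, the critical value of $\ln(\mathrm{SINR}/L\mu)$ has order $\min\{L\mu\tau,\kappa\ln\kappa\}$ when this minimum is large and there are no final local steps. We obtain the leading constant when $2L\mu\tau\le\kappa\ln\kappa$ or $L\mu\to0$. Consequently, for a fixed SINR and $\kappa\ge\ln\tau\to\infty$, the best fixed rate needs $(1+o(1))\kappa/\ln\tau$ backhaul rounds per factor $e$ of accuracy.

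**Index Terms.** Federated learning, hierarchical systems, over-the-air computation, model averaging, lower bounds.

## I. Introduction

Hierarchical federated learning (FL) combines frequent aggregation at edge servers with infrequent aggregation at a core server. In the MultiAirFed method of Azimi-Abarghouyi and Fodor [1], each cluster performs $\tau$ gradient aggregations over the air, and the cluster models are then averaged over the backhaul. Since the backhaul is slow, a large $\tau$ is desirable.

Theorem 1 of [1] is proved under the Polyak–Łojasiewicz (PL) inequality, and its learning-rate condition implies $L\mu\tau\le1$. It therefore guarantees a contraction of only $1-O(1/\kappa)$ per backhaul round, whatever the value of $\tau$. This restriction looks conservative. Analog transmission normalizes each gradient, so the aggregation error shrinks with the gradient, and an isolated cluster converges linearly for every $\tau$. This paper shows that, for collaborating clusters and large $\kappa$, the restriction can be relaxed only by a logarithmic factor. Beyond that point, the method can diverge.

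### A. Prior Art

Hierarchical over-the-air FL is studied in [2], and under inter-cluster interference in [1]. The analysis in [1] bounds the errors by constants and does not cover larger learning rates.

Gradient descent converges linearly on PL losses [3], also under gradient-proportional noise [4]. Haddadpour et al. [5] analyze periodic averaging with this type of noise under the PL inequality, using learning rates of order at most $1/\tau$. Spiridonoff et al. [6] show that a single averaging step is asymptotically sufficient under sub-Gaussian noise, if the PL loss has a unique minimizer and is twice differentiable near it.

The closest negative result is that of Zhang et al. [7], who give nonconvex problems on which one-shot averaging is inaccurate. Frankle et al. [8] observe that training noise can separate two copies of a network by a loss barrier. The lower bounds in [9], [10] concern convex losses, and [11] studies the stability of outer momentum under state-dependent noise. To our knowledge, neither the divergence of plain averaging on a common, globally PL loss nor its threshold has been established.

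Our proofs use several known ideas: the expansion bound for gradient steps [12], path-length bounds under the PL inequality [13], chains of saddle regions [14], and deterministic limits of high-dimensional stochastic dynamics [15].

### B. Key Contributions

All results assume a common smooth PL loss, a fixed rate $\mu\le1/L$, and an error-free downlink and inter-cluster aggregation. Local gradients are exact, except in Remark 2.

*Divergence Example:* For any $C\ge2$ clusters, we construct an infinitely differentiable loss on which the expected gap grows exponentially. The interference is isotropic and Gaussian, with a constant signal-to-interference-plus-noise ratio (SINR). The dimension is large, but independent of the number of rounds.

*Critical SINR:* A convergence theorem complements the example. Without final local steps, the two determine the logarithm of the critical value of $\mathrm{SINR}/L\mu$ asymptotically within a factor of two. They match to first order if $2L\mu\tau\le\kappa\ln\kappa$ or $L\mu\to0$.

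*System Design Insights:* For $\mu=1/L$ and $2\tau\le\kappa\ln\kappa$, worst-case stability asymptotically costs 6 dB per intra-cluster iteration. For a fixed SINR and $\kappa\ge\ln\tau$, the number of backhaul rounds in [1] can be reduced by a factor of order $\ln\tau$, and no fixed rate does better.

## II. System Model

### A. Network Topology

There are $C$ collaborating clusters, each consisting of an edge server and its devices. The edge servers are connected to a core server. Every device evaluates the gradient of the same loss $F:\mathbb R^d\to\mathbb R$, whose minimum is $F^*$. This is Assumption 2 of [1] with zero mini-batch variance. The downlink and the inter-cluster aggregation are error free.

### B. Channel Model

In [1], a device scales its gradient to unit variance, and the receiver reverses the scaling. Interference and receiver noise are thus multiplied by a factor proportional to the size of the gradient. Accordingly, a cluster at $\mathbf w$ obtains $\nabla F(\mathbf w)+\mathbf e$, where, conditionally on the past,

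$$\mathbb E\{\mathbf e\}=\mathbf 0,\qquad \mathbb E\{\|\mathbf e\|^2\}\le\frac{\|\nabla F(\mathbf w)\|^2}{\mathrm{SINR}}.\tag{1}$$

The geometry and the power control enter only through the SINR. We call the interference *Gaussian* if

$$\mathbf e=\frac{\|\nabla F(\mathbf w)\|}{\sqrt{\mathrm{SINR}}}\,\mathbf n,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\mathbf I_d/d),\tag{2}$$

with $\mathbf n$ independent over clusters and iterations.

## III. Learning Method

In global iteration $t$, each cluster $j$ starts from $\mathbf w_0^j=\mathbf w_t^{\rm G}$ and performs $K=\tau+\gamma$ steps

$$\mathbf w_{i+1}^j=\mathbf w_i^j-\mu\big(\nabla F(\mathbf w_i^j)+\mathbf e_i^j\big),\qquad 0<\mu\le1/L.$$

The first $\tau$ steps are intra-cluster iterations, whose errors satisfy (1). The last $\gamma\ge0$ steps are local and have no error. The core server then computes

$$\mathbf w_{t+1}^{\rm G}=\frac1C\sum_{j=1}^C\mathbf w_K^j.$$

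This is MultiAirFed with all devices active. We write $G_t=\mathbb E\{F(\mathbf w_t^{\rm G})\}-F^*$ and $G_0=\Delta>0$.

## IV. Convergence Analysis

We use the two assumptions on the loss made in [1].

**Assumption 1 (Lipschitz-Continuous Gradient):** $\|\nabla F(\mathbf w)-\nabla F(\mathbf w')\|\le L\|\mathbf w-\mathbf w'\|$ for all $\mathbf w,\mathbf w'$.

**Assumption 2 (PL Inequality):** $\|\nabla F(\mathbf w)\|^2\ge2\delta(F(\mathbf w)-F^*)$ for all $\mathbf w$, where $0<\delta\le L$.

Define the condition number, the effective SINR, and the threshold exponent by

$$\kappa=\frac L\delta,\qquad S=\frac{\mathrm{SINR}}{L\mu},\qquad \Lambda=2\ln(1+L\mu)\,\min\Big\{\tau,\ \frac{\ln\kappa}{2\delta\mu}\Big\}.$$

Up to absolute constants, $\Lambda$ equals $\min\{L\mu\tau,\kappa\ln\kappa\}$.

**Theorem 1.** *Let Assumptions 1 and 2 and (1) hold, with $S\ge2$. Put*

$$q=1-\delta\mu\Big(2-L\mu-\frac1S\Big),\qquad A_i=(1+L\mu)^{2i},\qquad n=\Big\lceil\frac{\ln(204\kappa)}{1-q}\Big\rceil.$$

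*(a) If $\theta=2A_K/S<1$, then $G_T\le\big(\theta+(1-\theta)q^K\big)^T\Delta$.*

*(b) If $K\ge n$ and $S\ge16A_n$, then $G_T\le2^{-T}\Delta$.*

*Proof:* See Appendix A. ∎

The next theorem is the main result.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is a constant $S_0(\varepsilon)$ with the following property. Let $C\ge2$, $\gamma\ge0$, $\Delta>0$, $P\in(0,1)$, and*

$$S_0(\varepsilon)\le S\le e^{(1-\varepsilon)\Lambda}.$$

*Then there are a dimension $d$, a $C^\infty$ loss satisfying Assumptions 1 and 2, and an initial model with gap $\Delta$ such that, under the Gaussian interference (2),*

$$\mathbb P\Big\{F(\mathbf w_T^{\rm G})-F^*\ge\tfrac13\,16^T\Delta\Big\}\ge P^T\qquad\text{for all }T\ge0.$$

*In particular, $P=1/2$ gives $G_T\ge8^T\Delta/3$. The dimension may depend on every parameter except $T$.*

*Proof:* See Appendix B. ∎

In the example, the clusters descend slowly along a narrow ridge. Each step amplifies their independent errors by almost $1+L\mu$, until they leave the ridge in nearly orthogonal directions. They then travel around a tall hill, and their average lands on its top, where a larger copy of the ridge begins.

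The PL inequality allows the loss on the hill to be almost $\kappa$ times the loss at which the clusters separate. Averaging therefore undoes all progress if they separate before the loss has fallen by a factor $\kappa$. That descent takes about $\ln\kappa/(2\delta\mu)$ steps, which explains the minimum in $\Lambda$.

*Remark 1.* Divergence requires interference, collaboration, and nonconvexity together. Without interference, all clusters follow the same gradient descent path. If $C=1$ or $F$ is convex, then (3) in Appendix A and Jensen's inequality give $G_T\le q^{KT}\Delta$ for every $\tau$ and every $S\ge2$.

*Remark 2.* Theorem 1(a) tolerates mini-batch noise. If each step has additional zero-mean noise that raises the bound in (1) by $\sigma_0^2$, the bound for one global iteration increases by at most $L\mu^2KA_K\sigma_0^2$. See the end of Appendix A.

*Remark 3.* For $C=2$, Theorem 2 applies to every deterministic merging rule that is symmetric in the two models and commutes with Euclidean isometries. The point reflection through the midpoint exchanges the models and fixes no other point, so such a rule returns the midpoint.

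In the following corollaries, $C\ge2$ and $\gamma=0$. Let $S_{\rm cr}$ be the infimum of the values of $S$ for which $G_T\to0$ for every dimension, every loss satisfying Assumptions 1 and 2, every initial model, and all errors satisfying (1).

**Corollary 1.** *As $\Lambda\to\infty$, uniformly in the other parameters,*

$$1-o(1)\le\frac{\ln S_{\rm cr}}{\Lambda}\le\frac{2}{2-L\mu}+o(1).$$

*If $2L\mu\tau\le\kappa\ln\kappa$, then $S_{\rm cr}=(1+L\mu)^{(2+o(1))\tau}$.*

*Proof:* Theorem 2 gives the lower bound, since errors that satisfy (1) at one SINR satisfy it at every smaller SINR.

If $2L\mu\tau\le\kappa\ln\kappa$, then $A_\tau=e^\Lambda$, and Theorem 1(a) gives $S_{\rm cr}\le2e^\Lambda$.

Otherwise, fix $\varepsilon>0$ and let $\ln S=(2/(2-L\mu)+\varepsilon)\Lambda$. Since $\Lambda\le\kappa\ln\kappa$, we have $\kappa\to\infty$, and so $\ln A_n=(2/(2-L\mu)+o(1))\Lambda$. Eventually $S\ge16A_n$. Theorem 1(b) then applies if $\tau\ge n$, and Theorem 1(a) applies if $\tau<n$. ∎

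*Remark 4.* Stability for all $\tau$ simultaneously is possible, but it requires $S=\kappa^{\Theta(\kappa)}$. As $L\mu\to0$ and $\kappa\to\infty$, the critical value is $\kappa^{(1+o(1))\kappa}$.

Next, let $R(\mu)$ be the supremum of $\limsup_{T\to\infty}(G_T/\Delta)^{1/T}$ over the same class of instances. It is the worst-case contraction per backhaul round.

**Corollary 2.** *Fix the SINR, and let $\tau\to\infty$ with $\kappa\ge\ln\tau$. Then*

$$\inf_{0<\mu\le1/L}R(\mu)=\exp\Big(-(1+o(1))\frac{\ln\tau}{\kappa}\Big).$$

*Proof:* Fix $\varepsilon\in(0,1/2)$. For $2L\mu\tau=(1-\varepsilon)\ln\tau$, we have $\theta=O(\tau^{-\varepsilon}\ln\tau)\to0$. Also, $q^\tau\le e^{-x}$, where $x=(1-\varepsilon-o(1))\ln\tau/\kappa\le1$. Theorem 1(a) gives

$$R(\mu)\le e^{-x}\big(1+\theta(e^x-1)\big)\le e^{-(1-2\theta)x}.$$

Conversely, if $2L\mu\tau\le(1+3\varepsilon)\ln\tau$, the loss $\delta w^2/2$ with zero errors gives

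$$R(\mu)\ge(1-\delta\mu)^{2\tau}\ge\exp\big(-(1+3\varepsilon+o(1))\ln\tau/\kappa\big).$$

For any larger $\mu$, we have $\Lambda\ge(1+3\varepsilon-o(1))\ln\tau$. Gaussian interference with effective SINR $S'=\tau\cdot\mathrm{SINR}\ge S$ satisfies (1), and eventually $S_0(\varepsilon)\le S'\le e^{(1-\varepsilon)\Lambda}$. Theorem 2 then gives $R(\mu)>1$. Finally, let $\varepsilon\to0$. ∎

## V. Conclusions

For a common PL loss with a large condition number, the condition $L\mu\tau\le1$ of [1] can be replaced by $2(1+L\mu)^{2(\tau+\gamma)}<\mathrm{SINR}/L\mu$ in the model considered here. For $\gamma=0$, the exponent is asymptotically optimal, because beyond it weak Gaussian interference can make collaborating clusters diverge. These are worst-case results. They leave open the smallest dimension that allows divergence, the threshold with a noisy downlink, and the exact constant in the $\kappa\ln\kappa$ regime when $L\mu$ is not small.

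## Appendix A: Proof of Theorem 1

Rescale so that $L=1$ and $F^*=0$, and condition on the model at the start of a global iteration. For one cluster, put $f_i=\mathbb E F(\mathbf w_i)$ and $g_i^2=\mathbb E\|\nabla F(\mathbf w_i)\|^2$. Assumption 1 and (1) give

$$f_{i+1}\le f_i-\frac\mu2\Big(2-\mu-\frac1S\Big)g_i^2.$$

By Assumption 2 and $S\ge2$,

$$f_{i+1}\le qf_i,\qquad \mu g_i^2\le4(f_i-f_{i+1}).\tag{3}$$

Let $\mathbf v_i$ be exact gradient descent from the same start, and let $D_i=\mathbb E\|\mathbf w_i-\mathbf v_i\|^2$. A gradient step is $(1+\mu)$-Lipschitz and the errors are centered, so $D_{i+1}\le(1+\mu)^2D_i+\mu g_i^2/S$. By (3),

$$D_i\le4A_i(f_0-f_i)/S.\tag{4}$$

For any $\mathbf v$, the function $F+\frac12\|\cdot-\mathbf v\|^2$ is convex. Hence

$$F(\mathbf w_{t+1}^{\rm G})\le\frac1C\sum_j\Big(F(\mathbf w_K^j)+\tfrac12\|\mathbf w_K^j-\mathbf v\|^2\Big).\tag{5}$$

For (a), take $\mathbf v=\mathbf v_K$. Each summand has expectation at most

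$$f_K+\theta(f_0-f_K)\le\big(\theta+(1-\theta)q^K\big)f_0.$$

For (b), take $\mathbf v=\mathbf v_n$. From (3) and $g_i^2\ge2f_i/\kappa$,

$$\mu g_i\le\sqrt{32\kappa}\,\big(\sqrt{f_i}-\sqrt{f_{i+1}}\big).$$

Also, $\mathbb E\|\mu\sum_{i\ge n}\mathbf e_i\|^2\le4f_n/S\le2\kappa f_n$. Minkowski's inequality gives $\mathbb E\|\mathbf w_K-\mathbf w_n\|^2\le50\kappa f_n$. Each summand in (5) thus has expectation at most

$$f_K+D_n+50\kappa f_n\le\big(51\kappa q^n+4A_n/S\big)f_0\le f_0/2.$$

Iterating over $t$ proves both parts.

For Remark 2, apply the argument to individual devices, and put $Q=\mu^2K\sigma_0^2$. Then $f_K\le q^Kf_0+Q/2$ and $D_K\le A_K[4(f_0-f_K+Q/2)/S+Q]$. The bound in (a) increases by at most $(1+A_K)Q/2\le A_KQ$. ∎

## Appendix B: Proof of Theorem 2

Rescale so that $L=1$, and put $\beta=\ln(1+\mu)$, so that $\ln2\le\beta/\mu\le1$. Decreasing $\kappa$ only strengthens Assumption 2. We may therefore decrease it until

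$$\ln S=2(1-\varepsilon)\beta n_*,\qquad n_*=\frac{\kappa\ln\kappa}{2\mu}\le\tau.\tag{6}$$

As $S\to\infty$, we have $\kappa\to\infty$ uniformly in $\mu$, and $S$ grows faster than every power of $\kappa$.

We will choose a small $\lambda>0$ and then a small $\eta>0$, both depending only on $\varepsilon$. Finally, we take $\kappa$ large. The constants $c_0$ depend only on $\varepsilon$ and are fixed before $\lambda$ and $\eta$. The positive constants $c$, and those in $O(\cdot)$, may also depend on $\lambda$ and $\eta$. Constants may change between lines, and none depends on $\mu$ or $d$.

### A. Construction of the Loss

Fix smooth functions on $\mathbb R$ with the following properties.

- $\phi$ is even and nondecreasing on $[0,\infty)$. It equals $0$ on $[0,3/2]$ and $1$ on $[7/4,\infty)$. Put $\bar\phi=1-\phi$.
- $V$ is even, $|V''|\le1$, and $V(r)=r^2/2$ on $[0,1/2]$. Also, $V'>0$ on $(0,2)$ and $V'=0$ on $[2,\infty)$. Hence $0\le V\le1$ and $V'(r)\le\min\{r,1\}$ for $r\ge0$.
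- $\psi$ takes values in $[0,1]$ and is supported in $(3/4,3)$. It equals $1$ on $[1,5/2]$ and is nonincreasing on $[1,\infty)$.
- $\tilde\psi$ is supported in $(3/4,6)$ and equals $1$ on $[1,5]$.
- $U(1)=0$, $U'>0$ on $[1,5)$, and $U'(5)=0$. Also, $U'\ge4|\psi'|$ on $[1,5]$, and $U'\le\min_{[3/2,7/4]}V'$ on $[1,2]$.
- $\chi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\sigma$ is nondecreasing, equals $-1$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$.

Set

$$\ell=1-\frac{\varepsilon}{10},\quad b=\sqrt{\frac{1+\varepsilon/10}{\lambda\kappa}},\quad H=\kappa^{-1/2+\varepsilon/6},\quad s=\frac{H}{1+U(5)},\quad \zeta=\eta H.$$

For large $\kappa$, both $b$ and $s$ are at most $1$.

Write $\mathbf w=(x,u,\mathbf z_0,\mathbf z_1)\in\mathbb R^2\times\mathbb R^k\times\mathbb R^k$ and $X=bx$. The coordinates at scale $t$ are

$$u^{(t)}=4^{-t}u,\qquad r^{(t)}=4^{-t}\|\mathbf z_{t\bmod2}\|,\qquad p^{(t)}=4^{-t}\|\mathbf z_{(t+1)\bmod2}\|.$$

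In each global iteration, one block separates the clusters while the other is reset. Define

$$\Psi(u,r,p)=\bar\phi(4p)\Big[\psi(u)\big(1+V(p)-sV(r)\big)+\phi(r)\tilde\psi(u)\big(1-\psi(u)-sU(u)\big)\Big],$$

$$g=\sum_{t\ge-1}4^t\,\Psi\big(u^{(t)},r^{(t)},p^{(t)}\big).$$

At most two terms are nonzero at any point, and $g=0$ for $u\le3/16$. For a smooth even function $f$, the Hessian of $\mathbf z\mapsto f(\|\mathbf z\|)$ has norm at most $\sup|f''|$. Therefore, for $u>0$,

$$|g|\le c_0u,\qquad\|\nabla g\|\le c_0,\qquad\|\nabla^2g\|\le c_0/u.$$

Choose a smooth, compactly supported $\omega$ that equals $1$ on $[-2,2]$ and varies slowly enough that $\sup|\omega'|\cdot|g|/u\le\varepsilon/100$. Let

$$h=X+\omega(X/u)\,g,$$

with $h=X$ for $u\le0$, and put $h^{(t)}=4^{-t}h$. The loss is

$$F=\frac\lambda2h^2+\ell\zeta^2\sum_{t\ge-1}16^t\,\psi(u^{(t)})\,\bar\phi(4p^{(t)})\,\chi\Big(\frac{h^{(t)}}H\Big)\Big[V\Big(\frac{p^{(t)}}\zeta\Big)+\sigma(h^{(t)})V\Big(\frac{r^{(t)}}\zeta\Big)\Big].\tag{7}$$

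It is $C^\infty$. Shifting the summation index shows that

$$F(4x,4u,4\mathbf z_1,4\mathbf z_0)=16F(x,u,\mathbf z_0,\mathbf z_1)\qquad\text{for }u>1/2.\tag{8}$$

### B. Verification of the Assumptions

We have $\|\nabla h\|\le c_0$ everywhere. Wherever $\nabla^2h\ne0$, we also have $|h|\le c_0u$ and $\|\nabla^2h\|\le c_0/u$. Thus, the first term of (7) has Hessian norm at most $c_0\lambda$.

The summands in (7) have disjoint supports, and by scaling it suffices to consider $t=0$. The function $\zeta^2V(\|\mathbf z\|/\zeta)$ and its first two derivatives are bounded by $\zeta^2$, $\zeta$, and $1$. The product of cutoffs multiplying it and its first two derivatives are bounded by $1$, $c_0/H$, and $c_0/H^2$. The two leading Hessian terms act on different blocks. Hence, for small $\lambda$ and $\eta$,

$$\|\nabla^2F\|\le\ell+c_0(\lambda+\eta)\le1.$$

Next, regard (7) as a function $\Phi(h,u,\mathbf z_0,\mathbf z_1)$. Summand $t$ vanishes unless $h^{(t)}\ge H/2$. The sum is therefore at most $c_0\eta^2h^2$ in absolute value, and its $h$-derivative is at most $c_0\eta^2|h|$. For small $\eta$,

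$$F=\Big(1\pm\frac{\varepsilon}{100}\Big)\frac{\lambda h^2}2,\qquad \partial_h\Phi=\Big(1\pm\frac{\varepsilon}{100}\Big)\lambda h,\qquad \partial_xh=\Big(1\pm\frac{\varepsilon}{100}\Big)b,\tag{9}$$

where $1\pm a$ denotes a number in $[1-a,1+a]$. Thus $F^*=0$, and

$$(\partial_xF)^2\ge\frac{(1-\varepsilon/100)^4(1+\varepsilon/10)}{1+\varepsilon/100}\cdot\frac{2F}{\kappa}\ge\frac{2F}{\kappa}.$$

Both assumptions hold. The same estimates give

$$\|\nabla F\|\le c_0(\lambda+\eta)|h|.\tag{10}$$

### C. One Global Iteration with Orthogonal Errors

We first replace the vectors $\mathbf n$ in (2) by their high-dimensional idealization. Call them *orthogonal* if:

- their $x$- and $u$-components vanish;
- each of their two blocks has squared norm $1/2$;
- within each block, they are orthogonal to one another and to the initial model.

Write $r=\|\mathbf z_0\|$ and $p=\|\mathbf z_1\|$, and define

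$$\mathcal K=\big\{-\tfrac13\le X\le0,\quad1\le u\le\tfrac43,\quad r^2\le\kappa/S,\quad p\le0.37\big\}.$$

**Lemma 1.** *Let $\kappa$ be large. Start a global iteration in $\mathcal K$, with orthogonal errors. Divide the averaged model by $4$ and exchange its two blocks. The result satisfies*

$$-0.27\le X\le-\tfrac3{16},\qquad\tfrac98\le u\le\tfrac54,\qquad r^2\le1/S,\qquad p\le0.36.$$

*Proof:* The gradient in each block is a scalar multiple of that block. All clusters therefore have the same values of $X,u,r,p$. Each step multiplies the two blocks by scalars $m_r$ and $m_p$, and adds an orthogonal error. By evenness and Assumption 1, $m_r,m_p\in[1-\mu,1+\mu]$.

Let $\varrho$ be the inner product of the $\mathbf z_0$-blocks of two different clusters. With $+$ denoting the next step,

$$r_+^2=m_r^2r^2+\nu,\qquad p_+^2=m_p^2p^2+\nu,\qquad\varrho_+=m_r^2\varrho.\tag{11}$$

Here $\nu=\mu\|\nabla F\|^2/(2S)$ in intra-cluster steps, and $\nu=0$ in local steps. The errors are orthogonal to the gradient, so the second inequality in (3) holds along the path. Since $F\le1/2$ on $\mathcal K$ for small $\lambda$,

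$$\sum_i\nu_i\le1/S.\tag{12}$$

A step has length at most $2\|\nabla F\|$. By (10), for small $\lambda$ and $\eta$, this is at most $|h|/200$, and the step changes $h$ by at most $|h|/2$. In particular, $h$ stays positive.

*Step 1: An invariant region.* Consider the region where $|X|\le2$, $p\le3/8$, and

$$1\le u\le2,\qquad\text{or}\qquad1\le u\le5\ \text{ and }\ r\ge7/4.$$

Here only scale $t=0$ contributes to $g$ and to (7). Scale $-1$ vanishes because $\psi(4u)=\phi(4p)=0$. Scale $1$ requires $u>3$, where $\bar\phi(r)=0$. Higher scales require $u>12$. Moreover, $\psi(u)=1$ or $\phi(r)=1$ throughout the region. Hence

$$h=X+1+\psi(u)V(p)-sW,\qquad W=\psi(u)V(r)+\phi(r)U(u),\qquad0\le sW\le H.$$

Put $\vartheta=\mu\,\partial_h\Phi=(1\pm\varepsilon/100)\mu\lambda h$, and abbreviate $\chi=\chi(h/H)$ and $\sigma=\sigma(h)$. The updates are

$$\begin{aligned}
X_+&=X-b^2\vartheta,\\
u_+&=u+\vartheta\big(s\,\partial_uW-\psi'V(p)\big)-\mu\ell\zeta^2\psi'\chi\big[V(p/\zeta)+\sigma V(r/\zeta)\big],\\
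m_rr&=r+\vartheta s\,\partial_rW-\mu\ell\zeta\psi\chi\sigma V'(r/\zeta),\\
m_pp&=p-\vartheta\psi p-\mu\ell\zeta\psi\chi V'(p/\zeta).
\end{aligned}\tag{13}$$

In particular,

$$\frac{\mu h}{\kappa}\le X-X_+\le\Big(1+\frac\varepsilon8\Big)\frac{\mu h}\kappa.\tag{14}$$

The following observations show by induction that the path stays in the region.

- Since $m_p\le1$, (12) gives $p^2\le0.37^2+1/S<(3/8)^2$.
- Since $X$ decreases and $h>0$, we have $-1.08\le X\le0$ and $h\le1.08$.
- For $r\ge2\zeta$, the radius $r$ does not decrease. The function $\partial_rW$ is Lipschitz and vanishes for $r\ge2$, so $m_rr\le\max\{r,2\}$ for large $\kappa$. Thus $r^2\le4+1/S$.
- The coordinate $u$ does not move until $r>3/2$. While $3/2<r<7/4$, the choice of $U$ gives $0\le u_+-u\le\vartheta sV'(r)\le r_+-r$. Hence $u\le5/3$ when $r$ first reaches $7/4$.

It remains to treat $u$ when $r\ge7/4$. For small $\eta$, we have $\mu\zeta^2\chi\le\vartheta s$, because $\chi\ne0$ implies $h\ge H/2$. Since $\psi'\le0$ in the region,

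$$u_+-u\ge\vartheta s\big(U'-2|\psi'|\big)\ge\vartheta sU'(u)/2.\tag{15}$$

For $u\ge3$, the increment equals $\vartheta sU'(u)$, which is at most $5-u$ for large $\kappa$. So $u\le5$, and the induction is complete.

*Step 2: Initial contraction.* Let $i_1=\lfloor\kappa/(10\mu)\rfloor$. By (14), up to step $i_1$,

$$h\ge\tfrac23-0.13-H\ge\tfrac12,$$

so $\chi=\sigma=1$. While $r\le\zeta/2$, (13) gives $m_r,m_p\le1-\mu\lambda/3$. Then $r^2\le(\kappa+1)/S$, so the condition $r\le\zeta/2$ persists up to step $i_1$. At that step,

$$p^2\le e^{-c\kappa}+1/S,\qquad r^2\le2/S,\qquad0\le\varrho\le\kappa e^{-c\kappa}/S.\tag{16}$$

At all later steps, $p\le\zeta/2$, and hence $V(p)\le H$.

*Step 3: Slow descent.* After step $i_1$, the decreasing quantity $y=X+1+H$ satisfies $y-2H\le h\le y$. Let $N=\lfloor(1-\varepsilon/2)n_*\rfloor\le\tau$. By (14), for $i_1\le i\le N$,

$$y\ge\frac12\Big(1-\frac{(1+\varepsilon/8)\mu}{\kappa}\Big)^N\ge\kappa^{-1/2+3\varepsilon/16-o(1)}\ge3H.$$

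Thus $h\ge H$ and $\chi=1$ up to step $N$.

On the other hand, (14) shows that $y-2H$ contracts by a factor $1-\mu/\kappa$ or better while it is positive. From some step $i_2=O(\kappa/\mu)$ onward, we therefore have $y\le1/4$. This gives $\sigma=-1$ and $X\le-3/4$.

*Step 4: Decorrelation.* Before step $N$, Assumption 2 and (9) give

$$\nu\ge\frac{c\mu H^2}{\kappa S}\ge\frac{c\mu}{\kappa^2S}.$$

Keep only the last $\lceil1/(2\mu)\rceil$ contributions in (11), and use $m_r\ge1-\mu$. This gives

$$r^2\ge\frac{c}{\kappa^2S}\qquad\text{for }i_1\le i\le N.\tag{17}$$

By (16), $\varrho/r^2=O(\kappa^3e^{-c\kappa})=o(1)$ at step $i_1$. By (11), this ratio never increases.

*Step 5: Separation.* Between steps $i_2$ and $N$, the path passes through three stages.

1. While $r\le\zeta/2$, we have $r_+\ge(1+\mu\ell)r\ge e^{\ell\beta}r$. By (6) and (17), this stage lasts at most
$$\frac{\frac12\ln S+O(\ln\kappa)}{\ell\beta}\le(1-0.9\varepsilon+o(1))\,n_*$$
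steps.
2. While $\zeta/2\le r<7/4$, we have $\partial_rW\ge V'(r)\ge cr$ and $\vartheta s\ge c\mu H^2$. This stage lasts $O(H^{-2}\ln\kappa/\mu)$ steps.
3. By (15), $u$ then reaches $9/2$ within $O(H^{-2}/\mu)$ steps.

Since $H^{-2}=\kappa^{1-\varepsilon/3}$, the last two durations are $o(n_*)$, as is $i_2$. All three stages therefore finish by step $N$. From then on, $9/2\le u\le5$.

*Step 6: Reset of the second block.* Let $i_3$ be the first step with $r\ge1$. For $i_1\le i<i_3$, (13) gives

$$m_p=1-\vartheta-\mu\ell\chi,\qquad m_r\le1+\vartheta+\mu\ell\chi,$$

so $m_pm_r\le1$. Unrolling (11), and using (12) and (16), we obtain

$$1\le r_{i_3}^2\le\frac3S\max_{i_1\le j\le i_3}\ \prod_{j\le i<i_3}m_{r,i}^2.$$

Since $0\le m_p\le1$ at every step, the product of $m_p^2$ over all $K$ steps is at most $3/S$. At the final step,

$$p^2\le0.37^2\cdot\frac3S+\frac1S\le\frac2S.$$

*Step 7: Averaging.* Averaging preserves $X\in[-1.08,-3/4]$ and $u\in[9/2,5]$. The averaged blocks satisfy

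$$\|\bar{\mathbf z}_0\|^2=\frac{r^2+(C-1)\varrho}{C}\le\frac{r^2+\varrho}2\le2+o(1),\qquad\|\bar{\mathbf z}_1\|^2\le\frac2S.$$

Dividing by $4$ and exchanging the blocks proves the lemma, because $\sqrt2/4<0.36$. ∎

### D. Gaussian Errors

Fix all parameters except $k$. Write each initial block as its norm times a unit vector. Consider the following finitely many statistics of the $C\tau$ vectors $\mathbf n$ used in one global iteration:

- their $x$- and $u$-components;
- their Gram matrices within each block;
- their inner products with the two initial unit vectors.

The joint law of these statistics does not depend on the initial model. As $k\to\infty$, they converge in probability to their values for orthogonal errors.

The quantities $\partial_xF$, $\partial_uF$, $\|\nabla F\|$, $m_r$, and $m_p$ are continuous functions of $(X,u,r,p)$ that do not depend on $k$. By induction over the steps, the values of $(X,u,r,p)$ along all cluster paths and at their average are continuous functions of the initial values and the listed statistics. These functions also do not depend on $k$.

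The set $\mathcal K$ is compact in these four coordinates, and Lemma 1 satisfies each of its defining inequalities with a margin. For large $k$, the following event therefore has probability at least $P$ from every initial model in $\mathcal K$: all paths stay in $\{u>1/2\}$, and the rescaled average, with its blocks exchanged, lies in $\mathcal K$.

By (8) and (2), the dynamics on $\{u>1/2\}$ are invariant under this rescaling and exchange. The Markov property shows that, with probability at least $P^T$, the model $\mathbf w_T^{\rm G}$ lies in the copy of $\mathcal K$ at scale $T$.

On $\mathcal K$, we have $0.66\le h\le1.08$, so (9) gives $\min_{\mathcal K}F\ge\frac13\max_{\mathcal K}F$. Hence, with probability at least $P^T$,

$$F(\mathbf w_T^{\rm G})\ge\tfrac13\,16^TF(\mathbf w_0^{\rm G}).$$

Finally, replacing $F$ by $a^2F(\cdot/a)$ and $\mathbf w_0^{\rm G}$ by $a\mathbf w_0^{\rm G}$ preserves both assumptions and rescales the paths by $a$. A suitable $a>0$ makes the initial gap equal to $\Delta$. ∎
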